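# ONE-PROX RANDOM RESHUFFLING VIA A MAXIMUM PRINCIPLE: A SHORT PROOF OF FULL SEQUENCE CONVERGENCE AND KL LAST-ITERATE RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PNRR is a random reshuffling method for nonsmooth nonconvex finite sums that takes one proximal step per epoch. Anonymous (2026) showed that, under a Kurdyka–Łojasiewicz (KL) inequality, its iterates converge to a critical point, with explicit rates for polynomial and exponential stepsizes. We give a short, self-contained proof. Its core is a single observation: at an epoch where the ratio of an energy to the desired rate increases, the KL inequality bounds that ratio. This yields all the rates at once, and finite length follows from the Cauchy–Schwarz inequality. No desingularizing function is telescoped and no nonlinear recursion lemma is needed. We recover all five theorems of that paper, with the same exponents and the same complexity bound, using only the one-sided KL inequality.

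## 1 INTRODUCTION

The subject of this paper is the finite-sum problem

$$\min_{x\in\mathbb R^d}P(x):=f(x)+h_1(x)-h_2(x),\qquad f:=\frac1n\sum_{i=1}^nf_i, \tag{1}$$

with smooth $f_i$, lower semicontinuous $h_1$ and convex $h_2$. Anonymous (2026), called *the source paper* below, introduced the random reshuffling (RR) method PNRR for (1). Its main result is that, under a KL condition, the whole sequence of iterates converges at explicit rates (Theorems 3.2, 3.4 and 3.6 there). The obstacle is that reshuffling errors can increase the objective. Two lines of earlier work bear on this.

**KL analysis with errors.** The standard argument bounds the length of a trajectory by telescoping a concave function $\varphi$ of the objective gap (Attouch et al., 2013; Bolte et al., 2014). To accommodate errors, one adds their tail sum to the objective. Sun et al. (2017) treat this tail as an extra variable, and Xu et al. (2026) use that device in a framework with rates for weakly convex potentials. Li et al. (2023) instead use a two-sided KL inequality and a subadditivity property of $1/\varphi'$; see also Qiu et al. (2024). The source paper follows this second route.

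The closest work to ours is Mordukhovich & Pérez-Aros (2026), on proximal RR with the proximal parameter tied to the stepsize. They separate the epochs where the gap dominates the error tail from the others, so that a one-sided inequality suffices. They prove a finite-length theorem and obtain rates from additional recursion lemmas.

**Length from decay.** For gradient flows, it is classical to prove energy decay first and then bound the length by Cauchy–Schwarz on blocks. The idea goes back to Zelenyak; see Haraux & Jendoubi (2015), and Huang & Takáč (2001) and Ben Hassen (2010) for related results with forcing terms. Discrete versions without errors appear in Colding & Minicozzi (2015, Lemma 6.9) and Gianniotis & Haslhofer (2017, Lemma A.1).

**Contributions.** We take the tail correction and the case distinction from the first line of work, and the order of the argument from the second. Comparing a sequence with its expected rate is also an old idea (Chung, 1954), used in Lemma C.3 of the source paper. Our contribution is to combine them so that the KL analysis becomes one step.

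- **One inequality for all three KL theorems.** Let $E_t$ be the corrected gap, $u_t$ the error tail, and $b_t$ the desired rate. We show that, for large $t$,
$$\frac{E_t}{b_t}\le\max\Big\{\frac{E_{t-1}}{b_{t-1}},\ \mathrm{const}\cdot\frac{u_t}{b_t},\ \mathrm{const}\Big\}.$$
The proof is one chain of inequalities. It replaces the telescoping argument, the tail-length estimate, both recursion estimates and the changes of KL exponent in the source paper.

- **A complete proof under weaker hypotheses.** We derive every estimate on the algorithm from the textbook facts in Appendix A. The KL inequality is needed only above the limiting value. As a by-product, every nonincreasing summable stepsize sequence gives finite length.

**Table 1:** Ingredients of KL analyses with errors.\*

| Analysis | KL inequality | Treatment of the tail | Route to rates |
|---|---|---|---|
| Sun et al. (2017) | one-sided | extra variable | convergence only |
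| Xu et al. (2026) | one-sided | extra variable | nonlinear recursion lemma |
| Mordukhovich & Pérez-Aros (2026) | one-sided | case distinction | finite-length theorem, recursion lemmas |
| Source paper | two-sided | subadditivity of $1/\varphi'$ | finite-length theorem, tail-length estimate, two recursion estimates |
| This paper | one-sided | case distinction | the inequality above, which also gives finite length |

\*The first three rows concern other algorithms or frameworks. They allow general $\varphi$, whereas our argument uses the power form assumed in the source paper.

Section 2 recalls PNRR and its basic guarantees, Section 3 states the KL theorems, and Section 4 concludes. The proofs are in Appendices B and C. Each theorem has the same number as in the source paper.

## 2 PROXIMAL RANDOM RESHUFFLING AND ITS BASIC GUARANTEES

**Algorithm 1 (PNRR; Anonymous, 2026).** Start from $x_0\in\operatorname{dom}h_1$. In epoch $t=0,1,\dots$:

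1. Choose a permutation $(\pi_0,\dots,\pi_{n-1})$ of $[n]$ and $w_t\in\partial h_2(x_t)$.
2. Set $x_t^0=x_t$ and $x_t^{i+1}=x_t^i-\gamma_t\nabla f_{\pi_i}(x_t^i)$ for $0\le i<n$.
3. Set $g_t=(x_t-x_t^n)/(n\gamma_t)$ and $z_t=x_t-\alpha(g_t-w_t)$, and choose $x_{t+1}\in\operatorname{prox}_{\alpha h_1}(z_t)$.

All results hold for every realization of these choices. The next two assumptions are those of the source paper and are in force throughout.

**Assumption 2.1.**

*(i) Each $\nabla f_i$ is $L$-Lipschitz.*

*(ii) $h_1:\mathbb R^d\to(-\infty,\infty]$ is proper and lower semicontinuous, and $h_2:\mathbb R^d\to\mathbb R$ is convex.*

*(iii) There are real constants with $f_i\ge f_{lb}$ for all $i$ and $h_1-h_2\ge h_{lb}$. Put $P_{lb}:=f_{lb}+h_{lb}$.*

**Assumption 2.2.** *With $\lambda_t:=n\gamma_t$, we have $0<\alpha<\frac1{2L}$, $0<\lambda_t\le\frac1{2L}$ and $\sum_t\lambda_t^2<\infty$.*

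Stationarity is measured through the **auxiliary function** of the source paper,

$$H(x,w):=f(x)+h_1(x)+h_2^*(w)-\langle x,w\rangle .$$

Such functions come from difference-of-convex programming (Banert & Boţ, 2019; Liu et al., 2019). With $w_{-1}:=w_0$, write

$$H_t:=H(x_t,w_{t-1}),\quad D_t:=\operatorname{dist}(0,\partial H(x_t,w_{t-1})),\quad s_t:=\|x_{t+1}-x_t\|,\quad u_t:=\sum_{j\ge t}\lambda_j^2 .$$

We use the constants

$$a:=\tfrac1{4\alpha}-\tfrac L2>0,\quad U_0:=P(x_0)-P_{lb},\quad C_1:=U_0e^{8\alpha L^3u_0},\quad C_2:=L+\tfrac1\alpha+1,\quad C_3:=\sqrt{8L^3C_1}.$$

**Definition 2.3 (Critical Point).** *A point $\bar x$ is critical for (1) if $\bar w\in\nabla f(\bar x)+\partial h_1(\bar x)$ for some $\bar w\in\partial h_2(\bar x)$.*

The following two theorems need no KL condition. They are proved in Appendix B.

**Theorem 2.4 (Subsequential Convergence).**

*(i) $s_t\to0$ and $D_t\to0$.*

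*(ii) $H_t$ and $P(x_t)$ converge to a common limit $\bar H\in\mathbb R$.*

*(iii) Each accumulation point $\bar x$ of $\{x_t\}$ is critical and satisfies $P(\bar x)=\bar H$.*

**Theorem 2.5 (Complexity).** *For $T\ge1$ and $S_T:=\sum_{t<T}\lambda_t^2$,*

$$\min_{0\le t<T}D_{t+1}^2\le\frac{2C_2^2\,(U_0+8\alpha L^3C_1S_T)}{aT}+\frac{2C_3^2S_T}{T}.$$

*Hence an iterate with $D_t\le\epsilon$ is reached within $\mathcal O(n\epsilon^{-2})$ component gradients and $\mathcal O(\epsilon^{-2})$ proximal evaluations.*

## 3 CONVERGENCE UNDER THE KL CONDITION

### 3.1 Full Sequence Convergence

**Assumption 3.1.**

*(i) $\{x_t\}$ is bounded.*

*(ii) There is $\theta\in[0,1)$ such that each accumulation point $(\bar x,\bar w)$ of $\{(x_t,w_t)\}$ has a neighborhood $V$ and constants $c,\eta>0$ with*

$$\big(H(x,w)-H(\bar x,\bar w)\big)^\theta\le c\operatorname{dist}(0,\partial H(x,w)) \tag{2}$$

*whenever $(x,w)\in V$ and $0<H(x,w)-H(\bar x,\bar w)<\eta$.*

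The source paper imposes (2) with an absolute value, on both sides of the level $H(\bar x,\bar w)$. Its assumption therefore implies ours. The three theorems below are proved together in Appendix C.

**Theorem 3.2 (Full Sequence Convergence).** *Let Assumption 3.1 hold, and let $\sum_tu_t^\vartheta<\infty$ for some $\vartheta\in(0,1)$. Then $\sum_ts_t<\infty$, and $x_t$ converges to a critical point $x^*$.*

**Remark 3.3.** The source paper takes $\vartheta=\theta$ and also assumes $\sum_t\lambda_t<\infty$. Appendix C.3 shows that, for nonincreasing stepsizes, $\sum_t\lambda_t<\infty$ alone suffices. This covers $\lambda_t\asymp1/(t\log^2t)$, for which $\sum_tu_t^\vartheta=\infty$ for every $\vartheta<1$.

### 3.2 Convergence Rates

**Theorem 3.4 (Polynomial Stepsizes).** *Let Assumption 3.1 hold, and let $\gamma_t=\gamma/(t+\beta)^p$ with $\gamma>0$, $\beta\ge1$ and $p>1$. Then $x_t$ converges to a critical point $x^*$, and*

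$$|H_t-\bar H|+|P(x_t)-\bar H|=\mathcal O(t^{-r}),\qquad D_t=\mathcal O(t^{-r/2}),\qquad\|x_t-x^*\|=\mathcal O(t^{-(r-1)/2}),$$

*with the following exponents.*

*(i) If $\theta\le\frac p{2p-1}$, then $r=2p-1$, so $\frac r2=p-\frac12$ and $\frac{r-1}2=p-1$.*

*(ii) If $\theta>\frac p{2p-1}$, then $r=\frac1{2\theta-1}$, so $\frac r2=\frac1{2(2\theta-1)}$ and $\frac{r-1}2=\frac{1-\theta}{2\theta-1}$.*

**Remark 3.5.** The proof of the first two estimates does not use convergence of the iterates. They also hold for $\frac12<p\le1$, with $r=2p-1$.

**Theorem 3.6 (Exponential Stepsizes).** *Let Assumption 3.1 hold with $\theta<\frac12$, and let $\gamma_t=\gamma_0\rho^t$ with $\rho\in(0,1)$. Then $x_t$ converges to a critical point $x^*$, and*

$$|H_t-\bar H|+|P(x_t)-\bar H|=\mathcal O(\rho^{2t}),\qquad D_t=\mathcal O(\rho^t),\qquad\|x_t-x^*\|=\mathcal O(\rho^t).$$

## 4 CONCLUSION

The KL theory of PNRR follows from one fact: the corrected gap inherits the decay of the error tail, up to a limit set by the KL exponent. To prove it, one only has to examine the epochs where the ratio of the gap to the desired rate increases. Finite length and all last-iterate rates are then direct consequences.

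## APPENDIX

## A NOTATION AND STANDARD FACTS

Here $\partial$ is the limiting subdifferential, $h_2^*$ is the convex conjugate of $h_2$, and $\operatorname{prox}_{\alpha h_1}(z)$ is the set of minimizers of $h_1+\frac1{2\alpha}\|\cdot-z\|^2$. This set is nonempty, because $h_1\ge h_{lb}+h_2$ is lower semicontinuous and has an affine minorant. We use the following facts.

**(F1)** If $\nabla\phi$ is $L$-Lipschitz, then $\phi(x+v)\le\phi(x)+\langle\nabla\phi(x),v\rangle+\frac L2\|v\|^2$.

**(F2)** The finite convex function $h_2$ is continuous. Its subdifferential is nonempty, bounded on bounded sets, and has closed graph (Rockafellar, 1970, Theorems 10.1, 23.4, 24.4, 24.7).

**(F3)** By the Fenchel–Young inequality, $H(x,w)\ge P(x)$. If $w\in\partial h_2(x)$, then equality holds and $x\in\partial h_2^*(w)$ (Rockafellar, 1970, Theorem 23.5).

**(F4)** If $y\in\operatorname{prox}_{\alpha h_1}(z)$, then $(z-y)/\alpha\in\partial h_1(y)$. On $\operatorname{dom}H$,
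$$\partial H(x,w)=\big(\nabla f(x)+\partial h_1(x)-w\big)\times\big(\partial h_2^*(w)-x\big)$$
(Rockafellar & Wets, 1998, Exercise 8.8, Theorem 10.1, Proposition 10.5).

## B PROOF OF SUBSEQUENTIAL CONVERGENCE AND COMPLEXITY

### B.1 One Epoch and the Energy

The estimates in this subsection are the usual ones for an inexact proximal gradient step, and they also appear in the source paper.

**Lemma B.1 (One Epoch).** *With $e_t:=g_t-\nabla f(x_t)$,*

$$\|e_t\|\le C_3\lambda_t,\qquad H_{t+1}+as_t^2\le P(x_t)+\alpha C_3^2\lambda_t^2,\qquad D_{t+1}\le C_2s_t+C_3\lambda_t. \tag{3}$$

*Proof.* Let $R:=\max_i\|x_t^i-x_t\|$ and $G:=\frac1n\sum_i\|\nabla f_i(x_t)\|$. Adding the lengths of the inner steps gives $R\le\lambda_t(G+LR)\le\lambda_tG+R/2$. Since $g_t=\frac1n\sum_i\nabla f_{\pi_i}(x_t^i)$, we get $\|e_t\|\le LR\le2L\lambda_tG$.

By (F1) with $v=-\nabla f_i(x_t)/L$, we have $\|\nabla f_i(x_t)\|^2\le2L(f_i(x_t)-f_{lb})$. Averaging gives $G^2\le2L(f(x_t)-f_{lb})\le2L(P(x_t)-P_{lb})$, so

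$$\|e_t\|^2\le8L^3\lambda_t^2\,(P(x_t)-P_{lb}). \tag{4}$$

Now put $v:=x_{t+1}-x_t$. Comparing $x_{t+1}$ with $x_t$ in the proximal problem gives

$$h_1(x_{t+1})+\langle g_t-w_t,v\rangle+\tfrac1{2\alpha}s_t^2\le h_1(x_t).$$

Add (F1) for $f$, and use $H(x_t,w_t)=P(x_t)$ and Young's inequality:

$$H_{t+1}\le P(x_t)-\langle e_t,v\rangle-\big(\tfrac1{2\alpha}-\tfrac L2\big)s_t^2\le P(x_t)+\alpha\|e_t\|^2-as_t^2. \tag{5}$$

As $P(x_{t+1})\le H_{t+1}$, (4) and (5) give $P(x_{t+1})-P_{lb}\le(1+8\alpha L^3\lambda_t^2)(P(x_t)-P_{lb})$. Hence $P(x_t)-P_{lb}\le C_1$ for all $t$, and (4) and (5) yield the first two claims.

Finally, (F3) and (F4) show that

$$\big(\nabla f(x_{t+1})-\nabla f(x_t)-e_t-v/\alpha,\ -v\big)\in\partial H(x_{t+1},w_t),$$

which gives the third. □

Set $K:=a+\alpha C_3^2$. By (3) and $P(x_t)\le H_t$, the quantity $H_t+Ku_t$ decreases by at least $a(s_t^2+\lambda_t^2)$ in epoch $t$. It is bounded below by $P_{lb}$, so it has a finite limit $\bar H$. Define the **energy**

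$$E_t:=H_t+Ku_t-\bar H\ \downarrow\ 0 .$$

With $B:=(C_2^2+C_3^2)/a$, this decrease, (3) and Cauchy–Schwarz give

$$as_t^2\le E_t-E_{t+1},\qquad D_{t+1}^2\le B\,(E_t-E_{t+1}). \tag{6}$$

Also $P(x_t)\ge H_{t+1}-K\lambda_t^2=\bar H+E_{t+1}-Ku_t$ by (3), so

$$-Ku_t\le P(x_t)-\bar H\le H_t-\bar H\le E_t. \tag{7}$$

### B.2 Proof of Theorem 2.4

*Proof.* Parts (i) and (ii) follow from (6) and (7).

For (iii), use (F2) to choose a subsequence along which $x_t\to\bar x$ and $w_t\to\bar w\in\partial h_2(\bar x)$. Along it, $x_{t+1}\to\bar x$ by (i), and $z_t\to\bar z:=\bar x-\alpha(\nabla f(\bar x)-\bar w)$ by (3). By (ii), $h_1(x_{t+1})\to m:=\bar H-f(\bar x)+h_2(\bar x)$. Passing to the limit in the definition of $x_{t+1}$ gives

$$m+\tfrac1{2\alpha}\|\bar x-\bar z\|^2\le h_1(y)+\tfrac1{2\alpha}\|y-\bar z\|^2\qquad\text{for all }y.$$

Taking $y=\bar x$ gives $m\le h_1(\bar x)$, and lower semicontinuity gives the reverse inequality. Thus $P(\bar x)=\bar H$ and $\bar x\in\operatorname{prox}_{\alpha h_1}(\bar z)$. By (F4), $\bar w-\nabla f(\bar x)\in\partial h_1(\bar x)$. □

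### B.3 Proof of Theorem 2.5

*Proof.* Sum the second inequality in (3), using $P(x_{t+1})\le H_{t+1}$, to get $a\sum_{t<T}s_t^2\le U_0+8\alpha L^3C_1S_T$. Averaging $D_{t+1}^2\le2C_2^2s_t^2+2C_3^2\lambda_t^2$ over $t<T$ gives the bound. Since $S_T\le u_0$, $\mathcal O(\epsilon^{-2})$ epochs suffice. Each uses $n$ gradients and one proximal evaluation. □

## C PROOF OF FULL SEQUENCE CONVERGENCE AND RATES

Assumption 3.1 holds throughout this appendix.

### C.1 The Maximum Principle

We first note that there is $c>0$ such that

$$(H_t-\bar H)^\theta\le cD_t\qquad\text{for all large }t\text{ with }H_t>\bar H. \tag{8}$$

Otherwise there are $t_k\to\infty$ with $H_{t_k}>\bar H$ and $(H_{t_k}-\bar H)^\theta>kD_{t_k}$. By boundedness and (F2), we may assume $(x_{t_k-1},w_{t_k-1})\to(\bar x,\bar w)$ with $\bar w\in\partial h_2(\bar x)$. Theorem 2.4 and (F3) give $x_{t_k}\to\bar x$ and $H_{t_k}\to\bar H=P(\bar x)=H(\bar x,\bar w)$. This contradicts (2) for large $k$.

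**Lemma C.1 (Maximum Principle).** *Suppose that either*

*(a) $b_t=t^{-r}$, with $r>0$ and $2\theta-1\le1/r$; or*

*(b) $b_t=\rho^{2t}$, with $\rho\in(0,1)$ and $\theta<\frac12$.*

*Then there is $M>0$ such that, for all large $t$,*

$$\frac{E_t}{b_t}\le\max\Big\{\frac{E_{t-1}}{b_{t-1}},\ \frac{2Ku_t}{b_t},\ M\Big\}. \tag{9}$$

*In particular, $u_t=\mathcal O(b_t)$ implies $E_t=\mathcal O(b_t)$.*

*Proof.* Let $t$ be large, and suppose that $E_t/b_t$ exceeds the first two terms of the maximum. Then $E_{t-1}<E_tb_{t-1}/b_t$ and $H_t-\bar H=E_t-Ku_t>E_t/2>0$. By (8) and (6),

$$(E_t/2)^{2\theta}\le c^2D_t^2\le c^2B\,(E_{t-1}-E_t)\le c^2B\Big(\frac{b_{t-1}}{b_t}-1\Big)E_t .$$

Therefore

$$E_t^{2\theta-1}\le4c^2B\Big(\frac{b_{t-1}}{b_t}-1\Big).$$

In case (a), the right side is at most $C/t$ for a constant $C$. The left side is at least $E_t^{1/r}$, because $E_t\le1$ for large $t$. Hence $E_t/b_t\le C^r=:M$.

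In case (b), the right side is constant, while the left side tends to infinity as $E_t\to0$. So the supposition fails for large $t$, and any $M$ works.

The last assertion follows from (9) by induction. □

### C.2 Proof of Theorems 3.2, 3.4 and 3.6

*Proof.* In each theorem, $u_t=\mathcal O(b_t)$ for some $b_t$ as in Lemma C.1, with $r>1$ in case (a).

- *Theorem 3.2.* Since $u_t\to0$, we may increase $\vartheta$ and assume $\theta\le\vartheta<1$. As $u_t$ decreases, $tu_t^\vartheta\le\sum_ju_j^\vartheta<\infty$. Take $r=1/\vartheta$, and note that $2\theta-1<\theta\le1/r$.
- *Theorem 3.4.* Here $u_t=\mathcal O(t^{-(2p-1)})$. The stated $r$ satisfies $1<r\le2p-1$ and $2\theta-1\le1/r$.
- *Theorem 3.6.* Here $u_t=\mathcal O(\rho^{2t})$, which is case (b).

Thus $E_t=\mathcal O(b_t)$. By (7), both function gaps are $\mathcal O(b_t)$. By (6), $s_t$ and $D_t$ are $\mathcal O(\sqrt{b_t})$.

It remains to bound the length. In case (b), a geometric sum gives $\sum_{j\ge t}s_j=\mathcal O(\rho^t)$. In case (a), Cauchy–Schwarz and (6) give

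$$\sum_{j=t}^{2t-1}s_j\le\sqrt{tE_t/a}. \tag{10}$$

The right side is $\mathcal O(t^{-(r-1)/2})$. Since $r>1$, summing over the blocks starting at $t,2t,4t,\dots$ gives $\sum_{j\ge t}s_j=\mathcal O(t^{-(r-1)/2})$.

In both cases the trajectory has finite length. Its limit $x^*$ is critical by Theorem 2.4, and $\|x_t-x^*\|\le\sum_{j\ge t}s_j$ gives the iterate rates. □

This completes the proof of all five theorems.

### C.3 Proof of the Extension in Remark 3.3

*Proof.* Let $\lambda_t$ be nonincreasing and summable. Apply Lemma C.1(a) with $r=2/(1+\theta)>1$. Iterating (9) from $t$ to $2t$ gives, for large $t$,

$$E_{2t}\le\max\{2^{-r}E_t,\ 2Ku_t,\ M(2t)^{-r}\}.$$

With $\ell_k:=\sqrt{2^kE_{2^k}}$ and $q:=2^{(1-r)/2}<1$, it follows that for large $k$

$$\ell_{k+1}\le q\,\ell_k+2\sqrt{K\,2^ku_{2^k}}+\sqrt M\,q^{k+1}.$$

Monotonicity gives $u_{2^k}\le\sum_{m\ge k}2^m\lambda_{2^m}^2$, and hence

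$$\sqrt{2^ku_{2^k}}\le\sum_{m\ge k}2^{(k-m)/2}\,2^m\lambda_{2^m}.$$

This is summable in $k$, because $\sum_m2^m\lambda_{2^m}<\infty$ by Cauchy condensation. Since $q<1$, we get $\sum_k\ell_k<\infty$. Inequality (10), which uses only (6), now gives $\sum_ts_t<\infty$. The limit is critical by Theorem 2.4. □
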